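# WHY DOES GEOMETRIC COVERAGE SUFFICE FOR OFFLINE RL? A SHORT PROOF BY APPROXIMATE ORBITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small errors in a learned dynamics model can grow exponentially when the model is rolled out. A recent paper proves that pessimistic offline RL avoids this growth when the data cover a noise-injected expert, or when the models are open-loop stable and actions are chunked. We give short, self-contained proofs of both theorems. They rest on one elementary lemma: an approximate orbit of a stable system stays near an exact orbit. The proofs also improve the horizon dependence. For noise injection, $H^2$ becomes $H^{3/2}$, and this exponent is optimal. For action chunking, $H^2$ becomes $H$, and smoothness is not needed.

## 1 INTRODUCTION

An offline learner judges a policy by simulating it in a fitted model. In continuous control, a model can be accurate at every state the expert visits and still send the simulated expert far off course. Anonymous (2026), henceforth [GP], identifies conditions that prevent this. Its main result (Theorem 4.12, formally F.9) treats systems that may be open-loop unstable. A companion result (Theorem 4.5, formally E.14) treats action chunking. The proofs occupy two long appendices and import several results of Zhang et al. (2025). We ask:

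> *How much of this analysis follows directly from the definition of incremental stability?*

**The difficulty.** The proofs in [GP] linearize the simulated trajectory around the true one. The Taylor remainders then feed back into the error, which produces nonlinear recursions with exponential weights (Lemmas E.4 and F.1 there). For chunked policies, this route also needs second derivatives of the chunks and a calculus of delayed Jacobians.

**Approximate orbits.** We instead regard each trajectory as a disturbed orbit of a map already known to be stable, and we bound the disturbance. Stability is applied to the nonlinear map itself, so no remainder is carried through a recursion. What is left is one induction with a constant hypothesis for the main theorem, and one scalar contraction for chunking.

### 1.1 Contributions

- **Unstable systems.** Theorem 4.7 implies Theorem F.9 of [GP], with $(H-\ell)^{3/2}$ in place of $(H-\ell)^2$ and $\ell$ in place of $\ell^2$. The proof is Lemma 3.1 and Appendix D.
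- **Open-loop stable systems.** Theorem 4.3 implies Theorem E.14 of [GP], with $H$ in place of $H^2$ and a constant independent of the chunk length. The proof is Lemma 3.1 and Appendix C.

No result of [GP] or of other papers on control or learning is used without proof. Several ideas do come from earlier work, and Appendix A credits them.

Two constants in [GP] must be read with care. First, the display in Theorem 4.12 omits a noise-dependent factor on one Wasserstein term. The formal Theorem F.9 includes this factor, and so do we. Second, the unspecified polynomial in the chunk-length condition must be allowed to depend on the stability rate $\rho$. Appendix E shows that the statements are false otherwise.

## 2 PRELIMINARIES

We use the setting of [GP]. States lie in $\mathbb R^{d_x}$ and actions in $\mathbb R^{d_u}$. Norms are Euclidean for vectors and operator norms for matrices. The true system is $s_{h+1}=f^\star(s_h,a_h)$ with $s_1\sim d_1$. The expected $H$-step reward of a policy $\pi$ under dynamics $f$ is $Q_H^{\pi,f}$, and $J_H(\pi)=Q_H^{\pi,f^\star}$.

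The expert $\pi^\star$ is deterministic and Markovian. Its trajectory is $(s_h^\star,a_h^\star)$, with law $\mathbb P_h^\star$ at time $h$. The data distribution at time $h$ is $\mu_h$. For a model $f$ in a class $\mathcal F$, write

$$\operatorname{err}(f;\nu)=\big(\mathbb E_{\nu}\|(f-f^\star)(s,a)\|^2\big)^{1/2}.$$

This is the quantity $\mathrm J_{\rm model}$ of [GP].

### 2.1 Stability and Regularity

**Definition 2.1.** Let $C\ge1$ and $\rho\in(0,1)$. A map $T(s,u)$ is *$(C,\rho)$-EISS* (exponentially incrementally input-to-state stable) if any two orbits $x_{k+1}=T(x_k,u_k)$ and $x'_{k+1}=T(x'_k,u'_k)$ satisfy

$$\|x_h-x'_h\|\le C\rho^{h-1}\|x_1-x'_1\|+C\sum_{k<h}\rho^{h-1-k}\|u_k-u'_k\|.$$

A pair $(\pi,f)$ is EISS if $(s,u)\mapsto f(s,\pi(s)+u)$ is EISS. We set $K=C/(1-\rho)\ge1$.

**Assumption 2.2** (as in Assumption B.2 of [GP]). The map $f^\star$ and all $f\in\mathcal F$ are $L_f$-Lipschitz with $M_f$-Lipschitz derivative. Markovian policies are $L_\pi$-Lipschitz with $M_\pi$-Lipschitz derivative. The reward $\mathrm R(s,a)\in[0,1]$ is $L_{\rm R}$-Lipschitz. The pair $(\pi^\star,f^\star)$ is $(C,\rho)$-EISS. Finally, $W_2(\mathbb P_h^\star,\mu_h)\le W_{\mathbb P}^\star$ for all $h\le H$.

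This assumption is in force throughout. The symbol $\lesssim$ hides factors that depend only on $C,\rho,L_f,M_f,L_\pi,M_\pi,L_{\rm R}$.

## 3 APPROXIMATE ORBITS OF STABLE SYSTEMS

Definition 2.1 concerns perturbed inputs, whereas model errors perturb the state. Telescoping handles both.

**Lemma 3.1.** *Let $T$ be $(C,\rho)$-EISS. If $x_{k+1}=T(x_k,u_k)+w_k$ and $x'_{k+1}=T(x'_k,u'_k)$, then*

$$\|x_h-x'_h\|\le C\rho^{h-1}\|x_1-x'_1\|+C\sum_{k<h}\rho^{h-1-k}\big(\|u_k-u'_k\|+\|w_k\|\big).$$

*In particular, if the initial states and the inputs agree, then $\|x_h-x_h'\|\le K\max_{k<h}\|w_k\|$.*

*Proof.* For $k\le h$, let $p_k$ be the state reached at time $h$ by starting from $x_k$ at time $k$ and applying $T$ with inputs $u_k,\dots,u_{h-1}$. Then $p_h=x_h$. The orbits defining $p_k$ and $p_{k+1}$ differ by $w_k$ at time $k+1$ and use the same inputs afterwards. Hence $\|p_{k+1}-p_k\|\le C\rho^{h-1-k}\|w_k\|$. Sum over $k<h$, and bound $\|p_1-x'_h\|$ by Definition 2.1. □

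### 3.1 Three Uses of One Lemma

| Approximate orbit | Stable map | Disturbance $w_k$ |
|---|---|---|
| True rollout of a chunked policy | The model | Model error on the true rollout |
| Linearized noise-injected rollout | The true closed loop | A Taylor remainder |
| Expert rollout in the model | The true closed loop | Model error at the simulated state |

> **Key Takeaways**
> - Only in the third row does the disturbance depend on the distance being bounded.
> - There it suffices that the model error grow with slope below $1/K$ near the expert. Noise injection certifies this slope.

## 4 MAIN RESULTS

### 4.1 Algorithm: Pessimistic Planning

Let $\mathcal F(\epsilon)=\{f\in\mathcal F:\operatorname{err}(f;\mu_h)\le\epsilon\text{ for all }h\le H\}$, and let

$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{f\in\mathcal F(\epsilon)}Q_H^{\pi,f}.$$

For any $\pi\in\Pi$ we have $\inf_fQ_H^{\pi,f}\le\inf_fQ_H^{\hat\pi,f}$, and therefore

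$$J_H(\pi)-J_H(\hat\pi)\le\sup_{f\in\mathcal F(\epsilon)}\big(J_H(\pi)-Q_H^{\pi,f}\big)+\inf_{f\in\mathcal F(\epsilon)}\big(Q_H^{\hat\pi,f}-J_H(\hat\pi)\big).\tag{1}$$

If $f^\star\in\mathcal F$, the last term is at most zero. So it remains to bound evaluation error.

### 4.2 Open-Loop Stable Models: One Contraction per Chunk

**Definition 4.1.** The policy $\mathsf{chunked}(\pi,f_\pi,\ell)$ observes the state at times $\tau=1,\ell+1,2\ell+1,\dots$. At time $\tau+j$, for $0\le j<\ell$, it plays $\pi(F^j(s_\tau))$, where $F(s)=f_\pi(s,\pi(s))$.

Set $\theta_i=C\rho^i+C^2L_\pi\, i\rho^{i-1}$. We require $\theta_\ell\le\frac12$. As checked in Appendix C, this holds whenever

$$\ell\ \ge\ \frac{\log\!\big(4C^2(1+2L_\pi K)^2/\rho\big)}{\log(1/\rho)},\tag{2}$$

which is the condition $\ell>\log(\mathrm{poly}(L_\pi,C))/\log(1/\rho)$ of [GP] with an explicit polynomial.

For a policy $\tilde\pi$ with true rollout $(s_h,a_h)$, define

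$$\bar e(\tilde\pi,f)=\max_{h\le H}\mathbb E\|(f-f^\star)(s_h,a_h)\|.$$

**Proposition 4.2.** *Let $\tilde\pi=\mathsf{chunked}(\pi,f_\pi,\ell)$. Suppose that the pair $(\pi,f_\pi)$ and the map $f$ are $(C,\rho)$-EISS, and that $\theta_\ell\le\frac12$. Then $|J_H(\tilde\pi)-Q_H^{\tilde\pi,f}|\lesssim H\,\bar e(\tilde\pi,f)$.*

**Theorem 4.3.** *Let every $f\in\mathcal F$ be $(C,\rho)$-EISS. Let $\Pi$ consist of policies as in Proposition 4.2 and contain $\mathsf{chunked}(\pi^\star,f^\star,\ell)$. Suppose that $\sup_{\tilde\pi\in\Pi}\inf_{f\in\mathcal F(\epsilon)}\bar e(\tilde\pi,f)\le\epsilon_{\mathcal F}$, which holds with $\epsilon_{\mathcal F}=0$ if $f^\star\in\mathcal F$. Then*

$$J_H(\pi^\star)-J_H(\hat\pi)\lesssim H\Big(\epsilon_{\mathcal F}+\sup_{f\in\mathcal F(\epsilon)}\max_{h\le H}\operatorname{err}(f;\mu_h)+W_{\mathbb P}^\star\Big).$$

The proofs are in Appendix C. They use no derivatives.

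### 4.3 Unstable Systems: A Small Slope Suffices

Absorb the expert into the dynamics by setting

$$T_f(s,u)=f(s,\pi^\star(s)+u),\qquad T=T_{f^\star},\qquad G=T_f-T.$$

The map $T$ is EISS. By the chain rule, $T$ and every $T_f$ are $L$-Lipschitz with $M$-Lipschitz derivative, where

$$L=\max\{1,\,L_f(1+L_\pi)\},\qquad M=\max\{1,\,M_f(1+L_\pi)^2+L_fM_\pi\}.$$

The corresponding constants for $G$ are $2L$ and $2M$.

Given $s_1$, define the Jacobians

$$A_k=\partial_sT(s_k^\star,0),\qquad B_k=\partial_uT(s_k^\star,0),\qquad D_h=\partial_sG(s_h^\star,0).$$

With $A_{k:h}=A_{h-1}\cdots A_k$ and $A_{h:h}=I$, the two Gramians are

$$W_h^u=\sum_{k<h}A_{k+1:h}B_kB_k^\top A_{k+1:h}^\top,\qquad W_h^x=\sum_{k<h}A_{k+1:h}A_{k+1:h}^\top.$$

**Assumption 4.4** (Restricted controllability; Assumption 4.9 of [GP]). There are $1\le\ell<H$ and $c_\ell>0$ with the following property. For all $s_1\in\operatorname{supp}(d_1)$ and $\ell<h\le H$, we have $v^\top W_h^uv\ge c_\ell\,v^\top W_h^xv$ for every $v$ in the span of the rows of the matrices $D_h$, as $f$ ranges over $\mathcal F$.

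([GP] uses transposed Jacobians, so its ranges are our row spaces.)

The *noise-injected rollout* is $\tilde s_1=s_1$ and $\tilde s_{k+1}=T(\tilde s_k,u_k)$. The inputs $u_k$ are uniform on the ball of radius $\sigma$, and are independent of each other and of $s_1$. Let $\tilde\nu_h$ be the law of $(\tilde s_h,\pi^\star(\tilde s_h)+u_h)$. We fix

$$\kappa=\sqrt{\frac{d_u+2}{c_\ell}},\qquad 0<\sigma\le\frac1{16\,\kappa LMK^4}.\tag{3}$$

As in [GP], the admissible noise level is of order $\sqrt{c_\ell/d_u}$ and does not otherwise depend on $H$ or $\ell$.

For a given model, the clean and noisy errors at time $h$ are the following functions of $s_1$:

$$e_h=\|G(s_h^\star,0)\|,\qquad\tilde e_h=\big(\mathbb E[\,\|G(\tilde s_h,u_h)\|^2\mid s_1]\big)^{1/2}.$$

Thus $\mathbb Ee_h^2=\operatorname{err}(f;\mathbb P_h^\star)^2$ and $\mathbb E\tilde e_h^2=\operatorname{err}(f;\tilde\nu_h)^2$.

**Proposition 4.5** (Noise bounds the slope). *Under Assumption 4.4 and (3), for all $f\in\mathcal F$, $s_1\in\operatorname{supp}(d_1)$ and $\ell<h\le H$,*

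$$\|D_h\|\le\frac\kappa\sigma\,\tilde e_h+\frac1{4K}.$$

**Proposition 4.6** (Evaluating the expert). *Under the same hypotheses, every $f\in\mathcal F$ satisfies*

$$|J_H(\pi^\star)-Q_H^{\pi^\star,f}|\lesssim H\ell L^\ell\max_{h\le\ell}\operatorname{err}(f;\mathbb P_h^\star)+(H-\ell)^{3/2}\max_{\ell<h\le H}\Big(\operatorname{err}(f;\mathbb P_h^\star)+\frac\kappa\sigma\operatorname{err}(f;\tilde\nu_h)\Big).$$

**Theorem 4.7** (Main theorem). *Suppose that $f^\star\in\mathcal F$, that $\pi^\star\in\Pi$, and that Assumption 4.4 and (3) hold. Then*

$$\begin{aligned}J_H(\pi^\star)-J_H(\hat\pi)\lesssim\sup_{f\in\mathcal F(\epsilon)}\Big\{&H\ell L^\ell\max_{h\le\ell}\big(\operatorname{err}(f;\mu_h)+W_{\mathbb P}^\star\big)\\&+(H-\ell)^{3/2}\max_{\ell<h\le H}\Big(\operatorname{err}(f;\mu_h)+W_{\mathbb P}^\star+\frac\kappa\sigma\operatorname{err}(f;\tilde\nu_h)\Big)\Big\}.\end{aligned}$$

*Moreover, $\operatorname{err}(f;\tilde\nu_h)\le\operatorname{err}(f;\mu_h)+2L_fW_2(\tilde\nu_h,\mu_h)$, and $\operatorname{err}(f;\tilde\nu_h)$ also obeys the refined bound of Lemma B.1(b).*

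The proofs are in Appendix D. Since $\kappa\le\sqrt{3d_u/c_\ell}$, the refined bound gives Theorem F.9 of [GP]. The plain Wasserstein bound gives its Theorem 4.12 with $C_{\rm sys}=L$ and the factor $\kappa/\sigma$ on $W_2(\tilde\nu_h,\mu_h)$. If the hidden constant may depend on $\sigma$, it gives that display exactly as printed, because $\kappa/\sigma\le\sigma^{-2}$.

> **Key Findings**
> - For each initial state, a single number summarizing the model error bounds the truncated distance between the two rollouts at all times.
> - That number is a maximum over time. Taking its expectation costs only $\sqrt{H-\ell}$.

## 5 DISCUSSION

Both guarantees of [GP] follow from Lemma 3.1 once the right stable map is chosen. For chunking it is the model, and for noise injection it is the true closed loop. Derivatives are needed only to estimate the model error near a single expert state. As in [GP], the results concern population errors and an exact pessimistic optimizer. We do not address sample complexity or computation.

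## A RELATED WORK

The setting, the assumptions and the two regret theorems are due to [GP], and we know of no other proof of them. Lemma B.1 reproves its transfer inequalities. The reduction (1) is the standard argument for pessimism (Xie et al., 2021; Uehara & Sun, 2021). Lemma 3.1 is the telescoping argument that numerical analysts call Lady Windermere's fan (Hairer et al., 1993).

The closest earlier technique is that of Pfrommer et al. (2022). They treat an imitator's error as an input to the stable expert loop, and keep the imitator in a tube around the expert by a Taylor bound. Our induction adapts this idea to model errors. Their tube radius grows with the derivative error. Here that error has a floor caused by the noise, so we use it only as a gain, as [GP] does. The induction and the single error variable $Z$ of Appendix D replace Lemmas F.1–F.3 and F.7 of [GP].

Reading Jacobian error from noise-injected data is an idea of Zhang et al. (2025). The orthogonality step in Proposition 4.5 follows Proposition F.6 of [GP]. The linearization estimate that [GP] imports for that step is here one more use of Lemma 3.1. The contraction of errors over a long chunk underlies the results of Block et al. (2023) and Zhang et al. (2025). We apply it directly to the two rollouts being compared, which replaces the chain E.2–E.12 of [GP]. Our examples are in the spirit of Simchowitz et al. (2025) and Appendix D of [GP].

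Recent analyses of compounding error cover other regimes. Timor et al. (2026) prove a simulation lemma under a discounted one-step contraction condition. You et al. (2026) telescope errors in linear latent models. Lazzati et al. (2026) study chunked imitation under Lipschitz dynamics without exponential stability.

## B MOVING MODEL ERROR BETWEEN DISTRIBUTIONS

Let $(X,Y)\sim\gamma$ be a $W_2$-optimal coupling of $\xi$ and $\nu$, and put $W=W_2(\xi,\nu)<\infty$. Following [GP], let $\xi\setminus_\gamma\nu$ be the law of $X$ reweighted in proportion to $\|X-Y\|$, or the zero measure if $W=0$. Let $\mathcal C_h(\nu)$ be the least $c\ge1$ such that $\operatorname{err}(f;\nu)^2\le c\operatorname{err}(f;\mu_h)^2$ for all $f\in\mathcal F$.

**Lemma B.1.** *Let $f\in\mathcal F$.*

*(a) We have $\operatorname{err}(f;\xi)\le\operatorname{err}(f;\nu)+2L_fW$.*

*(b) If $\mathcal C_h(\nu)<\infty$ and $\eta=\mathcal C_h(\nu)^{1/2}\operatorname{err}(f;\mu_h)$, then*

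$$\operatorname{err}(f;\xi)\le\eta+\sqrt{2L_fW}\,\Big(\eta^{1/2}+\operatorname{err}(f;\xi\setminus_\gamma\nu)^{1/2}\Big).$$

*Proof.* The function $g=\|f-f^\star\|$ is $2L_f$-Lipschitz, so Minkowski's inequality gives (a). For (b), take expectations in

$$g(X)^2\le g(Y)^2+2L_f\|X-Y\|\big(g(Y)+g(X)\big).$$

By Cauchy–Schwarz, $\mathbb E[\|X-Y\|g(Y)]\le W\eta$. Also,

$$\mathbb E[\|X-Y\|g(X)]=\mathbb E\|X-Y\|\cdot\mathbb E_{\xi\setminus_\gamma\nu}\,g\le W\operatorname{err}(f;\xi\setminus_\gamma\nu).$$

Finish by subadditivity of the square root. □

With $\xi=\tilde\nu_h$, the infimum of (b) over $\nu$ and $\gamma$ is the last term of Theorem F.9 of [GP].

## C PROOFS FOR SECTION 4.2

The inequality $iq^{i-1}\le\sum_{j<i}q^j\le1/(1-q)$ holds for $q\in(0,1)$. Taking $q=\rho$ and then $q=\sqrt\rho$ gives

$$\theta_i\le C(1+L_\pi K),\qquad\theta_\ell\le C(1+2L_\pi K)\rho^{(\ell-1)/2}.$$

The second bound shows that (2) implies $\theta_\ell\le\frac12$.

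*Proof of Proposition 4.2.* Run $\tilde\pi$ from the same initial state in $f^\star$ and in $f$, obtaining $(s_h,a_h)$ and $(x_h,b_h)$. Put $\delta_h=\|s_h-x_h\|$ and $\bar e=\bar e(\tilde\pi,f)$. Let $\tau$ be the start of a chunk. Since $(\pi,f_\pi)$ is EISS,

$$\|a_{\tau+j}-b_{\tau+j}\|\le L_\pi C\rho^j\delta_\tau\qquad(0\le j<\ell).\tag{4}$$

The true rollout satisfies $s_{k+1}=f(s_k,a_k)+w_k$ with $\mathbb E\|w_k\|\le\bar e$. Apply Lemma 3.1 to $f$ from time $\tau$, and take expectations. For $0\le i\le\ell$ with $\tau+i\le H$,

$$\mathbb E\delta_{\tau+i}\le C\rho^i\,\mathbb E\delta_\tau+C\sum_{j<i}\rho^{i-1-j}\big(L_\pi C\rho^j\,\mathbb E\delta_\tau+\bar e\big)\le\theta_i\,\mathbb E\delta_\tau+K\bar e.\tag{5}$$

Since $\delta_1=0$ and $\theta_\ell\le\frac12$, the case $i=\ell$ gives $\mathbb E\delta_\tau\le2K\bar e$ at the start of every chunk. Then (4) and (5) bound the expected state and action differences at every time by a constant multiple of $\bar e$. Sum the Lipschitz rewards over $H$ steps. □

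*Proof of Theorem 4.3.* Apply (1) to $\tilde\pi^\star=\mathsf{chunked}(\pi^\star,f^\star,\ell)$, whose true rollout is the expert's. By Proposition 4.2, the two terms are bounded by constant multiples of $H\sup_f\bar e(\tilde\pi^\star,f)$ and $H\epsilon_{\mathcal F}$. Finally, $\bar e(\tilde\pi^\star,f)\le\max_h\operatorname{err}(f;\mathbb P_h^\star)$, and Lemma B.1(a) transfers this error to $\mu_h$. □

## D PROOFS FOR SECTION 4.3

*Proof of Proposition 4.5.* Condition on $s_1$. Let

$$y_k=\sum_{j<k}A_{j+1:k}B_ju_j,\qquad\text{so that}\qquad y_{k+1}=A_ky_k+B_ku_k.$$

The vector $y_k$ is the derivative at $t=0$ of the state reached at time $k$ under $T$ with inputs $tu_1,tu_2,\dots$. By EISS, that state is within $|t|K\sigma$ of $s_k^\star$. Hence $\|y_k\|\le K\sigma$ and $\|(y_k,u_k)\|^2\le2K^2\sigma^2$.

By Taylor's theorem, $s_{k+1}^\star+y_{k+1}$ is within $MK^2\sigma^2$ of $T(s_k^\star+y_k,u_k)$. Lemma 3.1 therefore gives

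$$\|s_h^\star+y_h-\tilde s_h\|\le MK^3\sigma^2.$$

Let $V=G(s_h^\star,0)+D_hy_h+\partial_uG(s_h^\star,0)\,u_h$. Replacing $\tilde s_h$ by $s_h^\star+y_h$ and expanding $G$ to first order yields

$$\|G(\tilde s_h,u_h)-V\|\le2LMK^3\sigma^2+2MK^2\sigma^2\le4LMK^3\sigma^2.\tag{6}$$

The first term of $V$ is constant, and the other two are centered and independent. Each $u_k$ has covariance $\sigma^2I/(d_u+2)$. Thus

$$\mathbb E\|V\|^2\ge\mathbb E\|D_hy_h\|^2=\frac{\sigma^2}{d_u+2}\operatorname{tr}\big(D_hW_h^uD_h^\top\big)\ge\frac{\sigma^2}{\kappa^2}\|D_h\|^2.$$

The last step applies Assumption 4.4 to each row of $D_h$, together with $W_h^x\succeq I$ for $h\ge2$. Combining this with (6) gives $\sigma\|D_h\|/\kappa\le\tilde e_h+4LMK^3\sigma^2$. Now use (3). □

*Proof of Proposition 4.6.* Fix $s_1\in\operatorname{supp}(d_1)$. The expert's rollout in the model is

$$x_1=s_1,\qquad x_{h+1}=T(x_h,0)+w_h,\qquad w_h=G(x_h,0).$$

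Put $\delta_h=\|x_h-s_h^\star\|$, and summarize the model error by

$$Z=Z_0+Z_1,\qquad Z_0=2L^\ell\sum_{h\le\ell}e_h,\qquad Z_1=\max_{\ell<h\le H}\Big(e_h+\frac\kappa\sigma\tilde e_h\Big).$$

**The first $\ell$ steps.** Since $T_f$ is $L$-Lipschitz, $\delta_{h+1}\le L\delta_h+e_h$. So for $h\le\ell$ we have $\delta_h\le L^{\ell-1}\sum_{k<h}e_k$, and hence

$$\delta_h\le Z_0,\qquad\|w_h\|\le e_h+2L\delta_h\le Z_0.\tag{7}$$

**The induction.** Suppose that $12MK^2Z\le1$. We claim that $\|w_h\|\le2Z$ for all $h\le H$. For $h\le\ell$ this follows from (7). Let $h>\ell$, and assume the claim at all earlier times. Lemma 3.1 gives $\delta_h\le2KZ$. By Taylor's theorem and Proposition 4.5,

$$\begin{aligned}\|w_h\|&\le e_h+\|D_h\|\delta_h+M\delta_h^2\\&\le Z+\Big(Z+\frac1{4K}\Big)2KZ+4MK^2Z^2\\&\le\tfrac32Z+6MK^2Z^2\ \le\ 2Z.\end{aligned}$$

This proves the claim, so $\delta_h\le2KZ$ for all $h\le H$. In particular,

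$$\min\{1,\delta_h\}\le12MK^2Z\qquad(h\le H).\tag{8}$$

If instead $12MK^2Z>1$, then (8) is trivial. So (8) holds for every $s_1\in\operatorname{supp}(d_1)$.

**Averaging.** The two rewards at time $h$ differ by at most $\min\{1,L_{\rm R}(1+L_\pi)\delta_h\}$. Using (7) for $h\le\ell$ and (8) afterwards,

$$|J_H(\pi^\star)-Q_H^{\pi^\star,f}|\lesssim H\,\mathbb EZ_0+(H-\ell)\,\mathbb EZ_1.$$

We have $\mathbb EZ_0\le2\ell L^\ell\max_{h\le\ell}\operatorname{err}(f;\mathbb P_h^\star)$. Bounding the squared maximum by the sum of squares gives

$$\mathbb EZ_1\le\Big(\sum_{\ell<h\le H}\mathbb E\big(e_h+\tfrac\kappa\sigma\tilde e_h\big)^2\Big)^{1/2}\le\sqrt{H-\ell}\,\max_{\ell<h\le H}\Big(\operatorname{err}(f;\mathbb P_h^\star)+\frac\kappa\sigma\operatorname{err}(f;\tilde\nu_h)\Big).\qquad\square$$

*Proof of Theorem 4.7.* Apply (1) with $\pi=\pi^\star$. Its last term is at most zero, and Proposition 4.6 bounds the other. Lemma B.1(a) gives $\operatorname{err}(f;\mathbb P_h^\star)\le\operatorname{err}(f;\mu_h)+2L_fW_{\mathbb P}^\star$. The two bounds on $\operatorname{err}(f;\tilde\nu_h)$ are Lemma B.1 with $\xi=\tilde\nu_h$. □

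## E WHEN STRONGER BOUNDS FAIL

These examples are not used in the proofs above. In each, states and actions are scalar, $\mathrm R(s,a)=\max\{0,1-|a|\}$, and $\pi^\star(s)=s$. The data are $\mu_h=\mathbb P_h^\star$, so $W_{\mathbb P}^\star=0$. The model class is $\{f^\star,f\}$. The only rival policy is $\bar\pi\equiv\frac12$, which has value $H/2$ in every model. Pessimism therefore selects $\bar\pi$ whenever $f\in\mathcal F(\epsilon)$ and $Q_H^{\pi^\star,f}<H/2$.

**Example E.1 (The Wasserstein term needs a factor depending on $\sigma$).** Take $s_1=0$, $f^\star(s,a)=a-s$ and $f(s,a)=a+s+\epsilon$. Then $T(s,u)=u$, and Assumption 4.4 holds with $\ell=c_\ell=1$. Also $\operatorname{err}(f;\mu_h)=\epsilon$ and $W_2(\tilde\nu_h,\mu_h)\le\sigma$.

In the model, the expert visits $x_h=(2^{h-1}-1)\epsilon$. Let $H=4n$ and $\epsilon=2^{-n}$ with $n\ge2$. Then $Q_H^{\pi^\star,f}\le n+1<H/2$, so the regret is $H/2$. With $\sigma=\sqrt\epsilon$, the display in Theorem 4.12 of [GP], read with a constant independent of $\sigma$, would give $O(H^2\sqrt\epsilon)$. This tends to zero.

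**Example E.2 (The chunk-length polynomial must depend on $\rho$).** Take $s_1=0$, $f^\star(s,a)=\rho s$ and $f(s,a)=\rho s+a+\epsilon$. Chunk both policies using $f^\star$. All stability hypotheses hold with $C=L_\pi=1$. In the model, the chunked expert plays $\rho^jx_\tau$, so $x_{\tau+\ell}\ge\theta_\ell x_\tau+\epsilon$.

Suppose that $\theta_\ell>1$, and take $H=4n\ell+1$ and $\epsilon=\rho^{-\ell}\theta_\ell^{1-n}$. Every action after the first $n$ chunks is at least $1$. The regret is then $H/2$, although $\epsilon$ is exponentially small in $H$.

For any fixed $b>0$, the length $\ell=\lfloor b/\log(1/\rho)\rfloor+1$ has $\theta_\ell\ge\ell e^{-b}$, which exceeds $1$ when $\rho$ is close to $1$. So no polynomial independent of $\rho$ can serve in the chunk-length condition.

**Example E.3 (The exponent $3/2$ in Theorem 4.7 is optimal).** Take $f^\star(s,a)=a-s/2$. Then $T(s,u)=s/2+u$, and Assumption 4.4 holds with $\ell=c_\ell=1$. Let $f(s,a)=f^\star(s,a)+g(s)$, where $g$ is a fixed smooth function supported in $[-5,-3]\cup[3,5]$ with $g(4)=-6$ and $g(-4)=-2$. Fix $\sigma$ as in (3). Let $H=4n$ and $s_1=2^{k+1}$, with $k$ uniform on $\{1,\dots,n\}$.

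Then $s_h^\star=2^{k+2-h}$ and $|\tilde s_h-s_h^\star|\le2\sigma<1$. Both rollouts meet the support of $g$ only at time $h=k$. Hence $\operatorname{err}(f;\mathbb P_h^\star)$ and $\operatorname{err}(f;\tilde\nu_h)$ are at most $\epsilon=\|g\|_\infty/\sqrt n$.

In the model, the expert reaches $4$ and then stays at $-4$, so $Q_H^{\pi^\star,f}=0$. Its true value is at least $3n-3$, so the regret is at least $n-3$. Theorem 4.7 with exponent $\alpha$ in place of $3/2$ would give $O(n^{1/2}+n^{\alpha-1/2})$. Therefore $\alpha\ge3/2$.
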